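# An exact probabilistic analysis of the split problem: The case of a fixed fleet with independent insertion costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Routing problems; Route-first cluster-second; Probabilistic analysis; Lagrangian relaxation; Bethe ansatz; Laguerre polynomials

## Abstract

In this paper, we determine the typical cost of splitting a long circular giant tour into a prescribed number of capacitated routes, when the costs of inserting the depot are independent and identically distributed. For unit demands and exponential costs, the limiting cost is found exactly for every capacity $Q\ge2$ and every load factor $\rho\in(1/Q,1)$. For $\rho\ge 3(Q+1)/(4Q+2)$, it is a Legendre transform of a ratio of two Laguerre polynomials, and a central limit theorem holds with an explicit variance. Two laws for more general costs of finite variance are then derived. With unit demands and a fixed capacity, the cost per vehicle is $\mu-(2+o(1))\sigma\sqrt{(Q-1)(1-\rho)}$ as $\rho\to1$, where $\mu$ and $\sigma$ are the mean and standard deviation of an insertion cost. With bounded independent demands, and costs having a positive density at their lowest value, the rescaled cost has an explicit limit as $Q\to\infty$.

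## 1. Introduction

Route-first cluster-second methods solve a vehicle routing problem by arranging the customers in a giant tour and then cutting this tour into routes. The optimal cutting step is due to Beasley [1]. It became a standard component of metaheuristics after the work of Prins [2] (see Prins et al. [3] for a review).

Bouzid et al. [4] studied the version in which the giant tour is circular and the fleet size is fixed. Their problem, *Split*(T), selects exactly $m$ of the $n$ positions of the tour. Position $i$ has an insertion cost $\delta_i$, and the load between consecutive selected positions may not exceed the capacity $Q$.

The literature on splitting is mainly algorithmic. For a tour with a given first customer, Vidal [5] handles a limited fleet in $O(nm)$ time, and algorithms for fixed-link paths in Monge graphs also apply (see Aggarwal et al. [6] and Chi and Lian [7]). The classical probabilistic analysis of Haimovich and Rinnooy Kan [8] uses evenly spaced cuts, so it does not measure the gain from placing each cut well. This gain depends on the spare capacity of the fleet, since full vehicles leave almost no choice of cuts.

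In this study, we ask what an optimal split typically costs as a function of the *load factor* $\rho$, the expected total demand divided by $mQ$. We take the $\delta_i$ to be independent and identically distributed (i.i.d.) and let $n\to\infty$. Our central result concerns unit demands and exponential costs of mean 1. If each vehicle carries a charge $F\ge0$, the optimal cost per customer converges to

$$\gamma(F)=\frac{L_Q(-F)}{L^{(2)}_{Q-1}(-F)},$$

where $L$ denotes the Laguerre polynomials. Together with an elementary formula for $F<0$, this gives the cost of a fixed fleet at every load factor in $(1/Q,1)$ (Theorem 1). The fluctuations are obtained in the range corresponding to $F\ge0$ (Theorem 2). The exact solution then identifies the constants in two laws that do not require exponential costs, one for nearly full vehicles (Theorem 3) and one for long routes (Theorem 4).

The closest exact result we know is that of Gamarnik et al. [9] on maximum weight independent sets in a cycle with exponential weights. On taking complements, it is the case $Q=2$, $F=0$, with no constraint on the fleet. For first-passage percolation on one-dimensional periodic graphs, Ahlberg [10] proved limit theorems with unspecified constants, and Schlemm [11] computed time constants for some graphs of width two.

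Splitting is also related to the solvable planar percolation model of Seppäläinen [12], O'Connell [13] and Martin [14]. With unit demands, writing the $k$th split position as $kQ-s_k$ produces a directed path $(k,s_k)$. In the planar model every pair $(k,s)$ has its own weight. Here $(k,s)$ and $(k+1,s+Q)$ are the same position, so the planar formulae do not apply. We instead adapt the Bethe ansatz method used by Derrida and Lebowitz [15] for the exclusion process on a ring. To the best of our knowledge, no exact formula was available for the split problem with a fixed fleet.

Section 2 presents the model and relaxes the fleet constraint. The exponential case is solved in Section 3, and more general costs and demands are treated in Section 4. Section 5 gives numerical values and a consequence for the Lagrangian bound of [4]. Section 6 concludes.

## 2. A probabilistic model for the splitting of a giant tour

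### 2.1. Definitions

Let $T=(T_1,\dots,T_n)$ be a circular giant tour, $0$ the depot, $c$ the travel cost and $q_i\le Q$ the demand of $T_i$. Splitting at position $i\in[n]=\{1,\dots,n\}$ costs

$$\delta_i=c(T_i,0)+c(0,T_{i+1})-c(T_i,T_{i+1}).$$

A nonempty set $S\subseteq[n]$ of positions is *feasible* if each of the $|S|$ resulting routes has load at most $Q$. Equivalently, for every circular run $(T_i,\dots,T_j)$ of load greater than $Q$, the set $S$ contains one of $i,\dots,j-1$. Supersets of feasible sets are feasible.

The optimal value of *Split*(T) is

$$z_n(m)=\min\Big\{\sum_{i\in S}\delta_i:\ S\text{ feasible},\ |S|=m\Big\}.$$

It is finite on an interval $m_{\min}\le m\le n$. The routing costs $z_n(m)$ plus the length of $T$.

Throughout the paper, the instance of size $n$ uses the first $n$ terms of two independent i.i.d. sequences $(\delta_i)$ and $(q_i)$. The costs have mean $\mu$ and finite variance $\sigma^2$. The demands lie in $[0,Q]$ and have mean 1. Such costs arise, for example, when all customers are equally far from the depot and the legs of $T$ have i.i.d. lengths.

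*Unit demands* means that $q_i=1$ and that $Q\ge2$ is an integer. The *exponential model* has unit demands and $\mathbb P(\delta_i>t)=e^{-t}$ for $t\ge0$. Given a load factor $\rho$, the fleet size is

$$m=\lceil n/(\rho Q)\rceil .$$

We say that a concave function has a *peak* if its value at some point exceeds its values at two points on opposite sides of that point. We use the following standard fact.

**(C)** Suppose that finite concave functions on $\mathbb R$ converge, on a dense subset of an open interval, to a finite concave function with a peak in that interval. Then the convergence is locally uniform there, the functions eventually have a peak, and their maxima over $\mathbb R$ converge to the maximum of the limit.

### 2.2. Relaxation of the fleet constraint

For a real charge $F$ per vehicle, let

$$G_n(F)=\min_m\{z_n(m)+Fm\}.$$

Proposition 1 shows that this relaxation has no duality gap. The property is essentially known (see [6] for paths and Bartholdi et al. [16] for circular covering problems), and we include a short proof.

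**Proposition 1.** *For any real costs, $z_n$ is convex on $\{m_{\min},\dots,n\}$. Hence $z_n(m)=\max_F\{G_n(F)-Fm\}$ on this interval.*

**Proof.** Take optimal sets of sizes $m-1$ and $m+1$, and list their $2m$ elements in circular order, with repetitions. No position appears three times, so the terms of odd rank and those of even rank form two sets of size $m$. The positions inside an overloaded run include an element of each original set. They therefore include two consecutive terms of the list, and both new sets are feasible. Thus $2z_n(m)\le z_n(m-1)+z_n(m+1)$. A supporting line at $m$ gives the last assertion. □

**Proposition 2.** *There is a deterministic concave function $\gamma$ such that, for every $F$, $G_n(F)/n\to\gamma(F)$ almost surely and*

$$|\mathbb E G_n(F)-n\gamma(F)|\le \mathbb E(\delta_1+F)^+ . \tag{1}$$

*With unit demands, $\operatorname{Var}G_n(F)\le n\sigma^2$.*

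**Proof.** Put $w_i=(\delta_i+F)^+$. Let $H(i,j)$ be the least $w$-weight of a subset of $\{i+1,\dots,j-1\}$ that cuts the linear sequence $T_{i+1},\dots,T_j$ into pieces of load at most $Q$. Write $H_n=H(0,n)$.

Positions with $\delta_i+F<0$ can always be added to a split. A circular split gives a linear one, and a linear split becomes circular when position $n$ is added. Therefore

$$H_n\le G_n(F)-\sum_{i=1}^n\min(\delta_i+F,0)\le H_n+w_n, \tag{2}$$

where the middle term is the least $w$-weight of a feasible set. For $i<j<k$, restriction and concatenation give

$$H(i,j)+H(j,k)\le H(i,k)\le H(i,j)+w_j+H(j,k).$$

Thus $H(i,j)+w_j$ is nonnegative, integrable, stationary and subadditive. By Kingman's subadditive ergodic theorem [17], $H_n/n$ converges almost surely and in mean to a constant $h$. The two inequalities give $\mathbb EH_n\le nh\le\mathbb EH_n+\mathbb Ew_1$. By (2), the convergence and (1) hold with

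$$\gamma(F)=\mathbb E\min(\delta_1+F,0)+h. \tag{3}$$

Concavity passes to the limit.

The Efron–Stein inequality [18] bounds the variance of a function of independent variables by half the sum of the mean square changes caused by resampling one variable. Since $G_n(F)$ is 1-Lipschitz in each $\delta_i$, the variance bound follows. □

The next proposition is a form of the duality between path length and weight shift that is familiar in first-passage percolation (see Krishnan et al. [19]).

**Proposition 3.** *Suppose that $F\mapsto\rho Q\gamma(F)-F$ has a peak. Then, almost surely, Split(T) is feasible for all large $n$ and*

$$\frac{z_n(m)}{m}\longrightarrow\varphi(\rho):=\max_F\{\rho Q\gamma(F)-F\}. \tag{4}$$

*With unit demands, the hypothesis holds for every $\rho\in(1/Q,1)$.*

**Proof.** Almost surely, the concave functions $G_n(F)/m-F$ converge to $\rho Q\gamma(F)-F$ at all rational $F$. By (C), they eventually have a peak and their maxima converge. The extreme slopes of $G_n$ are $n$ and $m_{\min}$, so a peak implies $m_{\min}\le m\le n$. Proposition 1 then identifies the maximum with $z_n(m)/m$.

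With unit demands, splitting at every position gives $\gamma(F)\le F+\mu$. Splitting at every $Q$th position and at $n$ gives $\gamma(F)\le(F+\mu)/Q$. For $1/Q<\rho<1$, the function $\rho Q\gamma(F)-F$ therefore tends to $-\infty$ in both directions. □

## 3. Exact solution of the exponential model

### 3.1. Overview of the approach

By (2), it suffices to study the labels $H_j$. They are nondecreasing in $j$ and satisfy

$$H_1=\dots=H_Q=0,\qquad H_{j+Q}=\min_{j\le i<j+Q}(H_i+w_i)\quad(j\ge1). \tag{5}$$

We read these labels as times. For $F\ge0$, this produces a Markov process in which the vehicle charge acts as a delay (Section 3.2). The process has an eigenfunction given by a determinant (Section 3.3). From it we obtain the limiting cost (Section 3.4) and the fluctuations (Section 3.5).

### 3.2. The exploration process

Let $F\ge0$, so that $w_i=\delta_i+F$. Put $\tau_j=H_{j+Q}-F$. Since $H_i\ge\tau_j$ for $i\ge j+Q$, (5) gives

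$$\tau_j=\min_{i\ge j}(H_i+\delta_i).$$

We say that position $j$ *opens* at time $H_j$, that its clock *rings* at time $H_j+\delta_j$, and that it *closes* at time $\tau_j$. Positions $1,\dots,Q$ open at time 0. When the clock of an open position rings, that position and all earlier open positions close. Position $j+Q$ opens $F$ time units after position $j$ closes.

Let $N(t)$ be the number of positions closed by time $t$, and put

$$r_i(t)=(H_{N(t)+i}-t)^+,\qquad i\in[Q].$$

The vector $r(t)$ belongs to $\Omega=\{r:0\le r_1\le\dots\le r_Q\le F\}$. If it has $k=k(r)$ zero coordinates, the open positions are $N+1,\dots,N+k$. For $\ell\in[Q]$, define

$$\theta_\ell r=(r_{\ell+1},\dots,r_Q,F,\dots,F).$$

**Proposition 4.** *Let $|\varepsilon|<1$ and $x>0$. Suppose that a real $C^1$ function $\psi$ satisfies, for all $r\in\Omega$,*

$$-\sum_{i>k(r)}\partial_i\psi(r)+\sum_{\ell=1}^{k(r)}\big(x^\ell\psi(\theta_\ell r)-\psi(r)\big)=\varepsilon\psi(r). \tag{6}$$

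*Then $\mathbb E\big[e^{-\varepsilon\tau_n}x^{N(\tau_n)}\psi(r(\tau_n))\big]=\psi(0)$ for every $n\ge1$.*

**Proof.** The history up to time $t$ reveals nothing about unopened clocks. Of an open clock, it reveals only that it has not rung. By lack of memory, the open clocks ring independently at rate 1.

Hence $(N,r)$ is a Markov process started at $(0,0)$. Its positive coordinates $r_i$ decrease at unit speed, and for each $\ell\le k(r)$ it jumps to $(N+\ell,\theta_\ell r)$ at rate 1. The total jump rate and the jumps of $N$ are at most $Q$. By Dynkin's formula (see Davis [20]) and (6), $e^{-\varepsilon t}x^{N(t)}\psi(r(t))$ is a martingale.

Up to time $\tau_n$ we have $N<n+Q$, and $\psi$ is bounded on $\Omega$. Moreover $\tau_n\le\sum_{i\le n}(\delta_i+F)$, so $\mathbb Ee^{|\varepsilon|\tau_n}<\infty$. Optional stopping therefore applies by dominated convergence. □

### 3.3. A determinantal eigenfunction

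As in [15], we use the small roots of a single equation with a parameter. Let $P(u)=(1+u)^{Q+1}e^{Fu}$. For a small real $B\ne0$, consider

$$u^Q=B\,P(u). \tag{7}$$

The map $u\mapsto u/P(u)^{1/Q}$ has an analytic inverse $U(s)=s+O(s^2)$ near 0. If $s_1,\dots,s_Q$ are the $Q$th roots of $B$, the numbers $u_j=U(s_j)$ are distinct solutions of (7), and they form a set closed under conjugation. Define

$$g_j=\frac{u_j}{1+u_j},\qquad \varepsilon=\sum_{j=1}^Qu_j,\qquad x=\frac{(-1)^{Q-1}}{B}\prod_{j=1}^Qg_j,$$

$$D(r)=\det\big[g_j^{\,i-1}e^{-u_jr_i}\big]_{i,j\in[Q]},\qquad \psi(r)=\frac{D(r)}{D(0)}.$$

Here $D(0)$ is a nonzero Vandermonde determinant. Conjugation permutes the roots, so $\varepsilon$, $x$ and $\psi$ are real.

**Proposition 5.** *The following assertions hold:*

*(i) $\varepsilon$, $x$ and $\psi$ satisfy (6).*

*(ii) As $B\to0$, we have $\varepsilon\to0$, $x\to1$ and $\psi\to1$ uniformly on $\Omega$.*

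**Proof.** (i) Adding $t$ to every $r_i$ multiplies column $j$ by $e^{-u_jt}$. Hence

$$-\sum_{i=1}^Q\partial_iD=\varepsilon D. \tag{8}$$

We describe each row by its entry in a generic column, omitting the index $j$. By (7) and the definition of $g$,

$$g^Qe^{-Fu}=B(1+u),\qquad (1+u)(1-g)=1. \tag{9}$$

Let $\ell\le k(r)$, so that $r_1=\dots=r_\ell=0$. Multiply each column of $D(\theta_\ell r)$ by its own $g^\ell$. The first $Q-\ell$ rows become rows $\ell+1,\dots,Q$ of $D(r)$. By (9), the last $\ell$ rows become $B(1+u)g^{i-1}$, for $i=1,\dots,\ell$.

Moving these rows to the top multiplies the determinant by $(-1)^{\ell(Q-\ell)}=(-1)^{\ell(Q-1)}$. By the definition of $x$, it follows that $x^\ell D(\theta_\ell r)$ is the determinant with rows

$$(1+u),\ (1+u)g,\ \dots,\ (1+u)g^{\ell-1},\quad g^{\ell}e^{-ur_{\ell+1}},\ \dots,\ g^{Q-1}e^{-ur_Q}.$$

For $i=1,\dots,\ell-1$ in turn, subtract row $i+1$ from row $i$. By (9), row $i$ becomes $g^{i-1}$. The matrix is now that of $D(r)$, except that row $\ell$ is multiplied entrywise by $1+u$. Therefore

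$$x^\ell D(\theta_\ell r)-D(r)=-\partial_\ell D(r).$$

Summing over $\ell\le k(r)$ and using (8) gives (6).

(ii) We have $g_j/s_j\to1$ and $\prod_js_j=(-1)^{Q-1}B$, so $x\to1$. Clearly $\varepsilon\to0$.

Row $i$ of $D(r)$ consists of the values at $g_1,\dots,g_Q$ of the function

$$p_i(g)=g^{i-1}\exp\big(-r_ig/(1-g)\big).$$

By Newton's interpolation formula, $\psi(r)$ is the determinant of the divided differences $p_i[g_1,\dots,g_j]$. As $B\to0$, this entry tends to the coefficient of $g^{j-1}$ in $p_i$. The convergence is uniform on $\Omega$ by Cauchy's formula on $|g|=1/2$. The limiting matrix is triangular with unit diagonal, so $\psi\to1$. □

Write $[u^d]$ for the coefficient of $u^d$. The Laguerre polynomials satisfy $L_d^{(\alpha)}(-F)=[u^d](1+u)^{d+\alpha}e^{Fu}$, and $L_d=L_d^{(0)}$. For $k\ge1$, put

$$a_k=[u^{kQ-1}]P(u)^k=L^{(k+1)}_{kQ-1}(-kF),\qquad b_k=[u^{kQ-1}]\frac{P(u)^k}{1+u}=L^{(k)}_{kQ-1}(-kF).$$

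**Lemma 1.** *For $F\ge0$, the variable $(G_n(F)-n\gamma(F))/\sqrt n$ converges in distribution to $\mathcal N(0,v(F))$, where*

$$\gamma(F)=\frac1Q\Big(F+\frac{b_1}{a_1}\Big),\qquad v(F)=\frac{a_2b_1-a_1b_2}{Q\,a_1^3}>0. \tag{10}$$

**Proof.** Since $n\le N(\tau_n)<n+Q$, Propositions 4 and 5 give

$$\mathbb Ee^{-\varepsilon\tau_n}=x^{-n}(1+o(1))\quad\text{as }B\to0,\text{ uniformly in }n. \tag{11}$$

Let $\chi$ be analytic near 0 with $\chi(0)=0$. Lagrange inversion gives

$$\chi(U(s))=\sum_{d\ge1}\frac{s^d}{d}[u^{d-1}]\chi'(u)P(u)^{d/Q}.$$

Summing over $s_1,\dots,s_Q$ retains only the terms with $d=kQ$. The choices $\chi(u)=u$ and $\chi(u)=\log(1+u)$ yield

$$\varepsilon=\sum_{k\ge1}\frac{a_kB^k}{k},\qquad Q\log x=F\varepsilon+\sum_{k\ge1}\frac{b_kB^k}{k}.$$

For the second equality we used $x^Q=e^{F\varepsilon}\prod_j(1+u_j)$, which follows from (9).

As $a_1>0$, the first series can be inverted, and $B=\varepsilon/a_1-a_2\varepsilon^2/(2a_1^3)+O(\varepsilon^3)$. Hence

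$$\log x=\tilde\gamma\,\varepsilon-\tfrac12v\,\varepsilon^2+O(\varepsilon^3),$$

where $\tilde\gamma$ and $v$ are the two expressions in (10). For any real $t\ne0$, take $\varepsilon=t/\sqrt n$ in (11). Then

$$\mathbb E\exp\Big(-t\,\frac{\tau_n-n\tilde\gamma}{\sqrt n}\Big)\longrightarrow e^{vt^2/2}.$$

Convergence of moment generating functions implies convergence in distribution and of all moments. By (2), $G_n(F)-\tau_{n-Q}$ lies between $F$ and $2F+\delta_n$. Thus $\gamma(F)=\tilde\gamma$, the limit theorem holds for $G_n(F)$, and $\operatorname{Var}G_n(F)/n\to v$.

Finally, let $S$ be optimal for $G_n(F)$. Integration by parts gives

$$\operatorname{Cov}\Big(G_n(F),\sum_i\delta_i\Big)=\sum_i\mathbb E\Big[\delta_i\frac{\partial G_n(F)}{\partial\delta_i}\Big]=\mathbb E\sum_{i\in S}\delta_i\ge\mathbb EG_n(0).$$

By the Cauchy–Schwarz inequality, $v\ge\gamma(0)^2>0$. □

### 3.4. The limiting cost

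Large fleets correspond to negative charges, for which the exploration is simpler.

**Lemma 2.** *For $F<0$, the constant in (3) is $h=\big(\sum_{k=1}^Qke^{-kF}\big)^{-1}$.*

**Proof.** Put $p=e^F$. The weight $w_i$ is zero with probability $1-p$, and otherwise it is exponential with mean 1. Run the exploration of Section 3.2 with clocks $w_i$ and no delay, so that $\tau_j=H_{j+Q}$.

Between jumps, the open positions are $N+1,\dots,N+Q$. They all have positive weight, and no later weight has been inspected. When clock $N+\ell$ rings, $N$ moves to the least $N'\ge N+\ell$ for which $w_{N'+1},\dots,w_{N'+Q}$ are all positive.

Thus $N'-N$ is the number of independent trials, each of success probability $p$, needed to reach a run of $Q$ successes from a current run of $Q-\ell$. The mean time to pass from a run of $k-1$ to a run of $k$ is $p^{-k}$. Hence $N(t)-N(0)$ is a compound Poisson process with mean speed

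$$\sum_{\ell=1}^Q\ \sum_{k=Q-\ell+1}^Qp^{-k}=\sum_{k=1}^Qkp^{-k}.$$

As $N(0)$ is almost surely finite, $\tau_n/n$ converges to the reciprocal of this speed. □

**Theorem 1.** *In the exponential model,*

$$\gamma(F)=\begin{cases}\dfrac{L_Q(-F)}{L_{Q-1}^{(2)}(-F)}=\dfrac{\sum_{k=0}^Q\binom Qk F^k/k!}{\sum_{k=0}^{Q-1}\binom{Q+1}{k+2}F^k/k!}&\text{if }F\ge0,\\[3ex] 1+F-e^F+\Big(\sum_{k=1}^Qke^{-kF}\Big)^{-1}&\text{if }F\le0.\end{cases} \tag{12}$$

*For each $\rho\in(1/Q,1)$, the equation $\rho Q\gamma'(F)=1$ has a unique solution $F_\rho$, and almost surely*

$$\frac{z_n(m)}m\longrightarrow\varphi(\rho)=\rho Q\gamma(F_\rho)-F_\rho .$$

*Moreover, $F_\rho\ge0$ if and only if $\rho\ge\rho_0$, where*

$$\rho_0=\frac{3(Q+1)}{2(2Q+1)},\qquad \varphi(\rho_0)=\frac3{2Q+1}.$$

**Proof.** The coefficient of $F^k/k!$ in $Fa_1+b_1$ is

$$k\binom{Q+1}{k+1}+\binom Q{k+1}=Q\binom Qk .$$

Lemma 1 therefore gives the first case of (12). The second follows from Lemma 2 and (3), since $\mathbb E\min(\delta_1+F,0)=1+F-e^F$ for $F\le0$.

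At $F=0$, both expressions have the value $2/(Q(Q+1))$ and the derivative $2(2Q+1)/(3Q(Q+1))$. Hence $\gamma'$ exists and is locally Lipschitz. The two leading coefficients of $a_1$ and $b_1$ give

$$Q\gamma(F)=F+1-\frac{Q-1}{F}+O(F^{-2})\qquad(F\to\infty). \tag{13}$$

Also, $\gamma(F)-1-F\to0$ as $F\to-\infty$, whereas $\gamma(0)\ne1$.

On each half-line, $\gamma$ is therefore concave, analytic and not affine, and so it is strictly concave. It follows that $\gamma'$ is a decreasing bijection from $\mathbb R$ onto $(1/Q,1)$. Proposition 3 and the values at $F=0$ complete the proof. □

### 3.5. The fluctuations

To transfer Lemma 1 to a fixed fleet, we must control the number of routes. For a given $F$, the set attaining $G_n(F)$ is almost surely unique. Let $M_n(F)$ be its size.

**Lemma 3.** *For every real $F$, $\mathbb E\big(M_n(F)-n\gamma'(F)\big)^2=O(n)$.*

**Proof.** Fix $i$ and all costs other than $\delta_i$. Almost surely, there is a unique best feasible set $S_0$ avoiding $i$ and a unique best feasible set $S_1$ containing $i$. Neither depends on $\delta_i$, and the optimum is always one of the two.

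For one real value of $\delta_i$ they tie, and they are then the only optimal sets. By Proposition 1, the optimal fleet sizes form an interval of integers. Hence $|S_0|$ and $|S_1|$ differ by at most 1. Resampling $\delta_i$ thus changes $M_n(F)$ by at most 1, and the Efron–Stein inequality gives $\operatorname{Var}M_n(F)\le n/2$.

For every real $\eta$,

$$G_n(F+\eta)\le G_n(F)+\eta M_n(F). \tag{14}$$

Take expectations with $\eta=\pm n^{-1/2}$. By (1) and the local Lipschitz continuity of $\gamma'$, we obtain $\mathbb EM_n(F)=n\gamma'(F)+O(\sqrt n)$. □

In particular, $\rho_0$ is the limiting load factor of the optimal split when the fleet is free and vehicles carry no charge.

**Theorem 2.** *In the exponential model, for every $\rho\in[\rho_0,1)$,*

$$\frac{z_n(m)-m\varphi(\rho)}{\sqrt n}\longrightarrow\mathcal N\big(0,v(F_\rho)\big)$$

*in distribution, with $v$ given by (10).*

**Proof.** Write $F=F_\rho\ge0$, so that $m=n\gamma'(F)+O(1)$. By Proposition 1, there is a charge $\hat F$ at which the fleet size $m$ is optimal. Then $z_n(m)=G_n(\hat F)-\hat Fm$, and (14) gives

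$$0\le z_n(m)-\big(G_n(F)-Fm\big)\le(\hat F-F)\big(M_n(F)-m\big). \tag{15}$$

Fix $\eta>0$. By Lemma 3 and the strict monotonicity of $\gamma'$, the inequalities $M_n(F+\eta)<m<M_n(F-\eta)$ hold with probability tending to 1. Optimal fleet sizes cannot increase with the charge, so these inequalities imply $|\hat F-F|\le\eta$. Thus $\hat F\to F$ in probability.

By Lemma 3, the last term of (15) divided by $\sqrt n$ tends to 0 in probability. Since $n\gamma(F)-Fm=m\varphi(\rho)+O(1)$, Lemma 1 gives the result. □

### 3.6. An illustrative example

For $Q=2$ and $F\ge0$, we have

$$\gamma(F)=\frac{F+1}2-\frac1{2(F+3)},\qquad v(F)=\frac{F^3+6F^2+15F+15}{3(F+3)^3}.$$

Here $\rho_0=9/10$. For $\rho_0\le\rho<1$, we find $F_\rho=\sqrt{\rho/(1-\rho)}-3$ and

$$\varphi(\rho)=3-2\rho-2\sqrt{\rho(1-\rho)}.$$

At $F=0$, the cost per customer is $1/3$ and a fraction $5/9$ of the positions is selected. The complementary values, $2/3$ and $4/9$, are those found for independent sets in [9].

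## 4. Extension to general costs and demands

### 4.1. Nearly full vehicles

With little spare capacity, a split consists of long stretches of evenly spaced positions. Its cost is then governed by sums of many $\delta_i$. Brownian approximation was used in a similar way for planar models by Glynn and Whitt [21] and Martin [22]. Here it compares an arbitrary distribution with the exponential one, for which (13) supplies the constant.

**Theorem 3.** *Assume unit demands, a fixed $Q\ge2$, and i.i.d. costs with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. As $\rho\uparrow1$,*

$$\varphi(\rho)=\mu-(2+o(1))\,\sigma\sqrt{(Q-1)(1-\rho)}.$$

**Proof.** An increasing affine change of the costs acts in the same way on $z_n(m)/m$, so we may assume $\mu=\sigma=1$. A tilde will denote quantities of the exponential model.

For $\beta>0$, put $\Gamma(\beta)=\beta-\gamma(Q\beta-1)$ and

$$R_n(\beta)=n\beta-G_n(Q\beta-1)=\max_{S\text{ feasible}}\Big\{\sum_{i\in S}(1-\delta_i)-\beta\,s(S)\Big\},$$

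where $s(S)=Q|S|-n$ is the unused capacity. By Proposition 2,

$$|\mathbb ER_n(\beta)-n\Gamma(\beta)|\le Q\beta+1,\qquad \operatorname{Var}R_n(\beta)\le n. \tag{16}$$

By (13), $\beta\tilde\Gamma(\beta)\to(Q-1)/Q^2$ as $\beta\to\infty$. We show that $\beta\Gamma(\beta)$ has the same limit.

Fix $\eta\in(0,1)$ and $t\ge1$, and set $n=\lceil t\beta^2\rceil$. For each residue $a$ modulo $Q$, let

$$W_a(j)=\sum_{i\le j,\ i\equiv a}(1-\delta_i).$$

By Donsker's theorem, these $Q$ independent walks have the same Brownian scaling limit under both cost distributions. By Skorokhod's representation theorem (see [23] for both results), the two instances can be coupled for each $n$ so that

$$n^{-1/2}\max_{a,\ j\le n}|W_a(j)-\tilde W_a(j)|\to0\quad\text{in probability}.$$

For large $\beta$, the maximum is therefore at most $\eta\beta/2$ with probability at least $1/2$.

A feasible set $S$ has at most $s(S)$ gaps shorter than $Q$. Read from 1 to $n$, it is a disjoint union of at most $s(S)+1$ arithmetic progressions of difference $Q$. The sum of $1-\delta_i$ over such a progression is an increment of one $W_a$. On the event above, every feasible $S$ thus satisfies

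$$\Big|\sum_{i\in S}(\delta_i-\tilde\delta_i)\Big|\le\eta\beta\,(s(S)+1).$$

Consequently, $X=R_n(\beta)-\tilde R_n((1-\eta)\beta)$ is at most $\eta\beta$ with probability at least $1/2$. By (16), $\operatorname{Var}X\le4n$, so Chebyshev's inequality gives $\mathbb EX\le\eta\beta+3\sqrt n$. Using (16) again and multiplying by $\beta/n$, we obtain

$$\limsup_{\beta\to\infty}\ \beta\big[\Gamma(\beta)-\tilde\Gamma((1-\eta)\beta)\big]\le\frac{2Q+1}t+\frac3{\sqrt t}.$$

The same inequality holds with $\Gamma$ and $\tilde\Gamma$ exchanged. Letting $t\to\infty$ and then $\eta\to0$ proves that $\beta\Gamma(\beta)\to(Q-1)/Q^2$. Equivalently,

$$Q\gamma(F)=F+1-\frac{Q-1+o(1)}F\qquad(F\to\infty).$$

Now put $F=f/\sqrt{1-\rho}$. For every $f>0$, as $\rho\uparrow1$,

$$\frac{\rho Q\gamma(F)-F-1}{\sqrt{1-\rho}}\longrightarrow-f-\frac{Q-1}f.$$

The left side is concave in $f$. The right side has a peak, with maximum $-2\sqrt{Q-1}$. The theorem follows from (C) and (4). □

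### 4.2. Long routes

We now allow random demands. With $I_0$ and $I_2$ denoting the modified Bessel functions, define

$$\kappa(f)=\begin{cases}f\,I_0(2\sqrt f)/I_2(2\sqrt f)&\text{if }f>0,\\[1ex] -f^2/2+\Big(\int_0^1te^{-ft}\,dt\Big)^{-1}&\text{if }f\le0.\end{cases}$$

**Theorem 4.** *Let the demands be i.i.d., nonnegative and bounded, with mean 1. Let the costs be i.i.d., independent of the demands, nonnegative and of finite variance, with $\mathbb P(\delta_1\le t)/t\to1$ as $t\downarrow0$. Keep both distributions and $\rho\in(0,1)$ fixed. Then (4) holds for all sufficiently large $Q$, and*

$$\lim_{Q\to\infty}Q\,\varphi(\rho)=\max_{f\in\mathbb R}\{\rho\kappa(f)-f\}.$$

After an affine change, this covers every cost distribution of finite variance that is bounded below and has a finite positive density at its lowest value. The uniform distribution is an example.

**Proof.** We show that, for each real $f$,

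$$Q^2\gamma(f/Q)\to\kappa(f). \tag{17}$$

Take $F=f/Q$ in (3). The assumption on the costs near 0 gives $Q^2\,\mathbb E\min(\delta_1+f/Q,0)\to-\min(f,0)^2/2$. It remains to prove that $Q^2h$ tends to

$$\kappa_+(f):=\kappa(f)+\min(f,0)^2/2.$$

For a nonnegative variable $Y$, let $h_K(Y)$ be the constant $h$ for unit demands, capacity $K$ and weights distributed as $Y$. It is positively homogeneous in $Y$. Under any coupling, $|h_K(Y)-h_K(Y')|\le\mathbb E|Y-Y'|$.

Let $\xi$ be exponential with mean 1, and let $K'$ be $K+1$ or $K-2$. Then (12) gives

$$K^2h_{K'}\big((\xi+f/K)^+\big)\to\kappa_+(f)\qquad(K\to\infty). \tag{18}$$

Indeed, for $f>0$ the numerator in (12) tends to $\sum_kf^k/k!^2=I_0(2\sqrt f)$. The denominator divided by $K^2$ tends to $\sum_kf^k/(k!(k+2)!)=I_2(2\sqrt f)/f$. Both limits hold by dominated convergence. For $f\le0$, (18) follows from the convergence of a Riemann sum.

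Fix $K\ge4$ and put $d=\lfloor Q/K\rfloor$. For $n$ a large multiple of $d$, divide the tour into blocks of $d$ consecutive positions. Give each block the weight $Y$ equal to its least $w_i$. These weights are i.i.d.

The tail probability $\mathbb P(d\min_{i\le d}\delta_i>t)$ tends to $e^{-t}$ as $d\to\infty$. For a small fixed $t_0>0$, it is at most $e^{-t/2}$ on $[0,t_0d]$. Its integral over $(t_0d,\infty)$ is at most $d\mu\,\mathbb P(\delta_1>t_0)^{d-1}$, which tends to 0. The tails therefore converge in $L^1$, and the quantile coupling gives

$$\mathbb E\big|dY-(\xi+f/K)^+\big|\to0\qquad(Q\to\infty). \tag{19}$$

Call a block *bad* if the $K-1$ blocks starting with it have load greater than $Q$, or if the $K+1$ blocks starting with it have load at most $Q$. The respective mean loads are at most $Q-d$ and at least $Q+d-K$. By Hoeffding's inequality, the probability that a block is bad is exponentially small in $Q$.

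Given a feasible split, mark all bad blocks and all blocks containing a split position. Any $K+1$ consecutive blocks then contain a marked block. The marked blocks are thus a feasible set for unit demands and capacity $K+1$.

Conversely, take a set of blocks that is feasible for unit demands and capacity $K-2$. Split at the cheapest position of each selected block. Every route lies within the $K-1$ blocks starting with a selected block, so it is feasible unless that block is bad. For each bad block, we also split at every position of the $K-1$ blocks starting with it. The result is feasible.

Since costs and demands are independent, the expected extra weight per position due to bad blocks is $o(Q^{-2})$ in both constructions. Hence

$$\frac{h_{K+1}(Y)}d-o(Q^{-2})\le h\le\frac{h_{K-2}(Y)}d+o(Q^{-2}).$$

By homogeneity, (19) and $Q/d\to K$, it follows that

$$K^2h_{K+1}\big((\xi+f/K)^+\big)\le\liminf_{Q\to\infty}Q^2h\le\limsup_{Q\to\infty}Q^2h\le K^2h_{K-2}\big((\xi+f/K)^+\big).$$

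Letting $K\to\infty$ and using (18) proves (17).

Finally, $\kappa(f)\sim f$ as $f\to\infty$ and $\kappa(f)\sim-f^2/2$ as $f\to-\infty$. Thus $\rho\kappa(f)-f$ has a peak. Apply (C) to the concave functions $\rho Q^2\gamma(f/Q)-f$. For large $Q$ they have a peak, so Proposition 3 applies, and their maxima $Q\varphi(\rho)$ converge as claimed. □

The insertion cost per customer is $\varphi(\rho)/(\rho Q)$. Under the assumptions of Theorem 4, it is asymptotic to $Q^{-2}\max_f\{\kappa(f)-f/\rho\}$. Since $\kappa(0)=2$ and $\kappa'(0)=4/3$, this expression is smallest exactly when the vehicles are three quarters full.

## 5. Numerical values and the Lagrangian bound

The formulation in [4] minimises $\sum_i\delta_iy_i$ over binary vectors $y$ such that

$$\sum_iy_i=m,\qquad \sum_{j\in\mathcal C(i)}y_j\ge y_i\quad(i\in[n]).$$

For unit demands, the compatibility set is $\mathcal C(i)=\{i+1,\dots,i+Q\}$. The Lagrangian split relaxes the second group of constraints. As noted in [4], its best bound equals the value $z_{LP}$ of the linear relaxation. Theorem 1 allows us to compare this bound with the optimum.

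**Proposition 6.** *In the exponential model with $\rho\in[\rho_0,1)$, almost surely*

$$\liminf_{n\to\infty}\frac{z_n(m)}{z_{LP}}\ge\frac{2Q+1}3\,\varphi(\rho).$$

*The right side tends to $(2Q+1)/3$ as $\rho\uparrow1$.*

**Proof.** Let $y$ be the incidence vector of an optimal split with $m_0=\lceil n/(\rho_0Q)\rceil\ge m$ routes. The vector $(m/m_0)y$ is feasible for the linear relaxation with $m$ routes. Hence $z_{LP}/m\le z_n(m_0)/m_0$, which tends to $3/(2Q+1)$. Theorems 1 and 3 give the two assertions. □

Table 1 evaluates these formulae for $Q=10$. Raising the load factor from 79% to 97% multiplies the insertion cost per vehicle by more than 2.6. The Lagrangian bound per vehicle stays at most $1/7$ in the limit over this whole range.

**Table 1.** Limiting values in the exponential model with $Q=10$, computed from (12).

| Charge $F_\rho$ | Load factor $\rho$ | Cost per vehicle $\varphi(\rho)$ | Lower bound on $z_n(m)/z_{LP}$ |
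|---|---|---|---|
| 0 | 0.786 | 0.143 | 1.00 |
| 1 | 0.911 | 0.216 | 1.51 |
| 2 | 0.941 | 0.271 | 1.89 |
| 5 | 0.970 | 0.377 | 2.64 |
| 20 | 0.993 | 0.608 | 4.25 |

## 6. Conclusion

In this paper, the limiting value of the fixed-fleet split problem was found exactly for unit demands and independent exponential insertion costs. Its Gaussian fluctuations were obtained for load factors in $[\rho_0,1)$. The solution rests on reading the vehicle charge as a delay in a Markov process with a determinantal eigenfunction. Under the respective assumptions of Theorems 3 and 4, it also gives a square-root law for the value of spare capacity and a common limit for long routes.

All these limit results assume independent insertion costs. They do not cover optimised Euclidean tours, whose insertion costs are dependent. Natural next steps are to extend the square-root law to dependent costs and to describe the fluctuations when the total spare capacity is $o(n)$.

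## References

[1] Beasley JE. Route first-cluster second methods for vehicle routing. Omega 1983;11:403–8.

[2] Prins C. A simple and effective evolutionary algorithm for the vehicle routing problem. Comput Oper Res 2004;31:1985–2002.

[3] Prins C, Lacomme P, Prodhon C. Order-first split-second methods for vehicle routing problems: a review. Transp Res Part C 2014;40:179–200.

[4] Bouzid MC, Aït Haddadene H, Salhi S. An integration of Lagrangian split and VNS: the case of the capacitated vehicle routing problem. Comput Oper Res 2017;78:513–25.

[5] Vidal T. Technical note: Split algorithm in O(n) for the capacitated vehicle routing problem. Comput Oper Res 2016;69:40–7.

[6] Aggarwal A, Schieber B, Tokuyama T. Finding a minimum-weight k-link path in graphs with the concave Monge property and applications. Discrete Comput Geom 1994;12:263–80.

[7] Chi S, Lian J. A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194; 2026.

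[8] Haimovich M, Rinnooy Kan AHG. Bounds and heuristics for capacitated routing problems. Math Oper Res 1985;10:527–42.

[9] Gamarnik D, Nowicki T, Swirszcz G. Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method. Random Struct Algorithms 2006;28:76–106.

[10] Ahlberg D. Asymptotics of first-passage percolation on one-dimensional graphs. Adv Appl Probab 2015;47:182–209.

[11] Schlemm E. First-passage percolation rates on width-two stretches with exponential link weights. Electron Commun Probab 2009;14:424–34.

[12] Seppäläinen T. Exact limiting shape for a simplified model of first-passage percolation on the plane. Ann Probab 1998;26:1232–50.

[13] O'Connell N. Directed percolation and tandem queues. Technical report. Dublin Institute for Advanced Studies; 1999.

[14] Martin JB. Batch queues, reversibility and first-passage percolation. Queueing Syst 2009;62:411–27.

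[15] Derrida B, Lebowitz JL. Exact large deviation function in the asymmetric exclusion process. Phys Rev Lett 1998;80:209–13.

[16] Bartholdi JJ, Orlin JB, Ratliff HD. Cyclic scheduling via integer programs with circular ones. Oper Res 1980;28:1074–85.

[17] Kingman JFC. The ergodic theory of subadditive stochastic processes. J R Stat Soc B 1968;30:499–510.

[18] Steele JM. An Efron–Stein inequality for nonsymmetric statistics. Ann Stat 1986;14:753–8.

[19] Krishnan A, Rassoul-Agha F, Seppäläinen T. Geodesic length and shifted weights in first-passage percolation. Commun Am Math Soc 2023;3:209–89.

[20] Davis MHA. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. J R Stat Soc B 1984;46:353–88.

[21] Glynn PW, Whitt W. Departures from many queues in series. Ann Appl Probab 1991;1:546–72.

[22] Martin JB. Limiting shape for directed percolation models. Ann Probab 2004;32:2908–37.

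[23] Billingsley P. Convergence of probability measures. 2nd ed. New York: Wiley; 1999.
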